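\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\title{Nonlinear Model Predictive Control for Quadcopters with Drag:\\
Global Stability and Performance Guarantees at a Fixed Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that model predictive control (MPC) of the full rigid-body model of a quadcopter, with a quadratic cost, no terminal ingredients and one fixed, sufficiently long horizon $N$, makes the tracking error uniformly globally asymptotically stable. The input constraints may limit each rotor individually. We assume linear translational and rotational drag and enough torque to cancel the aerodynamic torque at hover thrust. The reference must have uniformly continuous inputs with suitable margins and must be reachable from hover, and the last condition is also necessary. We then study performance when the drag is attitude-independent, the reference position is bounded, inputs may vary between samples, and full thrust can be held in every attitude. In this setting we identify the infinite-horizon optimal cost, up to a quadratic remainder, as a convex function of the position error that is homogeneous of degree three. An exactly solved MPC scheme that spreads this function over the horizon attains the optimal cost within a factor $1+O(1/N)$, uniformly over all position errors and over bounded linear and angular velocities. The quadratic scheme, in contrast, has a worst-case gap that does not vanish as $N\to\infty$.
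\end{abstract}

\noindent\emph{Key words:} Nonlinear model predictive control, quadcopter, global trajectory tracking, rotor constraints, suboptimality.

\section{Introduction}\label{sec:intro}

Quadcopters that race, inspect or deliver often fly close to their actuator limits. A popular controller for such flight is nonlinear model predictive control (MPC) on the full vehicle model, with a quadratic tracking cost and a bound on each rotor thrust \cite{Sun}. Izadi et al.\ \cite{Izadi} ask four things of a quadcopter controller: reference preview, constraint handling, real-time implementability and a stability proof. They also ask for high tracking performance. So far, MPC designs with guarantees for arbitrarily large position errors have given up the full model in favor of a cascade.

In \cite{Andrien}, a linear MPC for the translation is combined with a nonlinear attitude controller, which gives uniform almost global asymptotic stability. In \cite{Izadi}, this design is made less conservative through time-varying constraints and the cubic terminal cost of \cite{Kim}. In \cite{Yang}, a rescaled outer loop and a hybrid inner loop give semi-global stability. All three designs replace the thrust constraint by an inscribed cube and leave the torque unconstrained, so they do not enforce rotor limits. They also do not bound the closed-loop cost against the optimal one. Hybrid feedback with saturation can track globally \cite{Martins}, but it does not optimize over a preview.

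For the full model, a stabilizing horizon without terminal conditions is determined in \cite{Gomaa}, using a specially designed cost and a discretized model. The general theory behind such results \cite{Grimm,GruneRantzer} gives global stability when the optimal cost is bounded by a multiple of the stage cost. This property, called cost controllability, fails globally for vehicles with bounded speed: the stage cost is quadratic in the distance to the target, while the optimal cost is cubic. The certified horizon, or the weight on its tail \cite{Perez}, therefore grows with the initial error. In \cite{Lei}, a state-independent horizon is obtained for linear systems by making the stage cost exponential.

This leaves two questions. Is the quadratic full-model controller globally stabilizing at some fixed horizon? And what does a cubic cost, as in \cite{Izadi}, contribute? We answer both for quadcopters with translational and rotational drag.
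\begin{enumerate}
\item[(i)] For translation-invariant systems with bounded internal dynamics, cost controllability for position errors in the unit ball already gives global stability at a fixed horizon (Theorem~\ref{thm:stab}). Global minimizers are not needed.
\item[(ii)] Under Assumptions~\ref{as:act} and~\ref{as:ref} on the actuators and the reference, this applies to the quadcopter with its exact input constraints. If any admissible input tracks the reference from hover, then quadratic MPC tracks it from every initial state (Theorem~\ref{thm:quad}).
\item[(iii)] Under the additional Assumption~\ref{as:perf} and with exact minimization, a suitable cubic cost spread over a horizon $N$ gives the optimal closed-loop cost up to a factor $1+O(1/N)$. The factor is uniform over all position errors and bounded velocities. The quadratic scheme loses a fixed fraction in the worst case for all large $N$ (Theorems~\ref{thm:avg} and~\ref{thm:perf}).
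\end{enumerate}
Thus stability does not require the cubic term, but the term removes a performance loss that longer horizons cannot remove. To our knowledge, neither guarantee was previously available for nonlinear quadcopter MPC.

Several ingredients have precedents. Symmetry has been used in MPC for mobile robots \cite{Flasskamp}, and comparison with the shifted plan is the basis of suboptimal MPC \cite{Scokaert}. Weights that decrease along the horizon are used in economic MPC \cite{Schwenkel1,Schwenkel2}, and approximate value functions are blended over horizons in \cite{Bhardwaj}. The new points are the estimates that remain uniform over an unbounded state space, and their verification for the quadcopter.

Sections~\ref{sec:prelim} and~\ref{sec:dyn} fix the notation, the model and the problems, and Section~\ref{sec:design} defines the two controllers. Stability is proved in Sections~\ref{sec:stab} and~\ref{sec:track}, and performance in Section~\ref{sec:perf}. Section~\ref{sec:cases} checks the assumptions for two vehicles, and Section~\ref{sec:concl} concludes. The appendices contain the steering constructions and the remaining proofs.

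\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|x\|_Q^2=x^\top Qx$, $s_+=\max(s,0)$, and $\B(x,r)$ for a closed ball. Moreover, $e_3=[0,0,1]^\top$ and $S(x)y=x\times y$. The relation $f\lesssim f'$ means $f\le\mathrm{const}\cdot f'$. The constant may depend on the problem data, but not on the time, the state or the horizon $N$. The same convention applies to $O(\cdot)$, and $f\asymp f'$ means $f\lesssim f'\lesssim f$.

A sampled-data closed loop with error $\sigma(t)$ is uniformly globally asymptotically stable (UGAS) if there is $\beta\in\mathcal{KL}$ such that $\sigma(t)\le\beta(\sigma(t_k),t-t_k)$ for every solution started at any sample time $t_k$. It is uniformly locally exponentially stable (ULES) if, for small initial errors, $\beta$ can be taken linear in its first argument and exponentially decaying in its second. When minimizers are not unique, all statements hold for every choice. We use the Gramian and adjoint tests for controllability and Pontryagin's maximum principle in their textbook forms \cite{LeeMarkus}.

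\section{Dynamics and Problem Setup}\label{sec:dyn}

The quadcopter has position $p$, velocity $v$, attitude $R\in SO(3)$ and angular velocity $\omega$. Its input $u=(T,\tau)$ consists of the mass-normalized thrust and the torque, and
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot p&=v, & \dot v&=ge_3-TRe_3-D(R)v,\\
\dot R&=RS(\omega), & J\dot\omega&=S(J\omega)\omega-\tau_g-AR^\top v-C\omega+\tau .
\end{align}
\end{subequations}
Here $g>0$, $J\succ0$, $\tau_g$, $A$ and $C$ are constant, and $C+C^\top\succ0$. The drag matrix $D(R)$ is smooth and symmetric, with $D(R)\succeq dI$ for some $d>0$. Let $L_D$ be such that
\[
D'(R,\theta):=\tfrac{\dd}{\dd s}D\big(Re^{sS(\theta)}\big)\big|_{s=0}
\quad\text{satisfies}\quad \|D'(R,\theta)\|\le L_D\|\theta\| .
\]
The model of \cite{Izadi} has constant $D$, so $L_D=0$. The rotor drag model $D(R)=RD_0R^\top$ of \cite{Faessler} allows $L_D=\lambda_{\max}(D_0)-\lambda_{\min}(D_0)$.

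We call $z=(v,R,\omega)$, viewed as a vector in $\R^{15}$, the \emph{internal state}, and $z_h=(0,I,0)$ \emph{hover}. An input is \emph{admissible} if it is measurable with values in a compact convex set $\U\subset[0,T_{\max}]\times\R^3$.

\begin{assum}\label{as:act}
The point $(g,\tau_g)$ is interior to $\U$, and $\{g\}\times\B(\tau_g,r)\subset\U$ for some $r>2g\|A\|/d$.
\end{assum}

\begin{assum}\label{as:ref}
The reference $(\bar p,\bar z,\bar u)$ solves \eqref{eq:dyn} on $[0,\infty)$, and $\bar u$ is uniformly continuous. For some $\epsilon>0$ and all $t$,
\[
\B(\bar u(t),\epsilon)\subset\U,\qquad \bar T(t)-L_D\|\bar v(t)\|\ge\epsilon .
\]
\end{assum}

The reference is \emph{reachable from hover} if an admissible input steers $z_h$ to $\bar z(t_*)$ in finite time, for some $t_*\ge0$. In particular, this holds if $\bar z(0)=z_h$.

Put $v_\infty=(g+T_{\max})/d$ and $\varpi=\|\omega\|_J$. There are $k_1,k_2>0$ such that every admissible input gives
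\begin{equation}\label{eq:diss}
\tfrac{\dd}{\dd t}\|v\|\le g+T-d\|v\|,\qquad \dot\varpi\le-k_1\varpi+k_2(1+\|v\|).
\end{equation}
For $v_m>v_\infty$ and $\varpi_m>k_2(1+v_m)/k_1$, the compact set $Z=\{z:\|v\|\le v_m,\ \varpi\le\varpi_m\}$ is therefore forward invariant. It is entered from every bounded set in bounded time, whatever the admissible input. In particular, $\bar z$ is bounded. We fix $Z$ so large that it contains all internal states within distance one of $z_h$ or of the reference. It may also be chosen to contain any given bounded set.

Let $t_k=kh$ with $h>0$. We consider two choices for the set $\U_k$ of input pieces on $[t_k,t_{k+1})$. With \emph{free inputs}, $\U_k$ contains all admissible pieces. With \emph{zero-order hold (ZOH) inputs}, it contains the admissible pieces for which $u-\bar u$ is constant. In both cases the constraint holds between samples, and \eqref{eq:dyn} is discretized exactly. For weights $P,Q_z,Q_u\succ0$, define
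\begin{equation}\label{eq:cost}
\xi=P(p-\bar p),\qquad \sigma^2=\|\xi\|^2+\|z-\bar z\|_{Q_z}^2,\qquad
\ell=\sigma(t_k)^2+\frac1h\int_{t_k}^{t_{k+1}}\|u-\bar u\|_{Q_u}^2\,\dd t .
\end{equation}
The state is $x=(\xi,z)$, and we put $X=\R^3\times Z$. Along a trajectory that starts at time $t_k$, a subscript $i$ denotes the value at time $t_{k+i}$. The infinite-horizon optimal cost is
\[
V(x)=\min\sum_{i\ge0}\ell_i .
\]
Here and below we suppress the dependence on $k$. All minima over inputs in this paper are attained. Indeed, each $\U_k$ is weakly compact in $L^2$, the trajectories of the input-affine system \eqref{eq:dyn} are continuous under weak convergence, and the costs are weakly lower semicontinuous.

\begin{problem}\label{pr:stab}
Find an MPC law with a fixed horizon that makes the tracking error UGAS.
\end{problem}

\begin{problem}\label{pr:perf}
Given $\varepsilon>0$, find such a law whose closed-loop cost $\J_{\rm cl}=\sum_{i\ge0}\ell_i$ is at most $(1+\varepsilon)V(x)$ for all initial sample times and all $x\in X$.
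\end{problem}

\section{Controller Design}\label{sec:design}

At each sample time, both controllers minimize a cost over plans $(u_0,\dots,u_{N-1})$ with $u_i\in\U_{k+i}$, and apply $u_0$. Neither has a terminal constraint, so both are always feasible.

\emph{Standard MPC} minimizes
\begin{equation}\label{eq:std}
\J_N=\sum_{i=0}^{N-1}\ell_i ,
\end{equation}
and we write $V_N$ for the minimum.

\emph{Averaged MPC} uses a continuous estimate $F\ge0$ of $V$. With $\pi_n=n(n+1)/2$, it minimizes
\begin{equation}\label{eq:avg}
\hat\J_N=\sum_{j=1}^N(N+1-j)\Big[\sum_{i=0}^{j-1}\ell_i+F_j\Big]
=\sum_{i=0}^{N-1}\big[\pi_{N-i}\,\ell_i+(N-i)F_{i+1}\big].
\end{equation}
Thus $\hat\J_N/\pi_N$ is a weighted average of the objectives with terminal cost $F$ and horizons $1,\dots,N$.

\section{Stability Guarantee}\label{sec:stab}

This section uses only the following structure of the sampled system on $X$:
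\begin{equation}\label{eq:abs}
\xi^+=\xi+\varphi_k(z,u),\quad z^+=\psi_k(z,u),\quad
\sigma^2=\|\xi\|^2+\rho_k(z),\quad \ell=\sigma^2+\rho'_k(u),
\end{equation}
where $u\in\U_k$ and $\rho_k,\rho_k'\ge0$. The results hold for any system of this form, in any dimension, provided that the minima are attained and the following conditions hold uniformly in $k$.
\begin{enumerate}
\item[(H1)] There are $b_0,L>0$ with $\|\varphi_k\|\le b_0$, $\rho_k+\rho_k'\le b_0^2$ and $\sigma^+\le L\sqrt\ell$. Moreover, $\rho_k'(\bar u_k)=0$ for some $\bar u_k\in\U_k$.
\item[(H2)] There is $\gamma_0>0$ with $V\le\gamma_0\sigma^2$ whenever $\|\xi\|\le1$ and $z\in Z$.
\end{enumerate}
By (H1), $|\sigma^+-\sigma|\le b:=2b_0$. The first lemma uses translation invariance to turn (H2) into progress at a constant speed.

\begin{lem}\label{lem:backup}
Assume (H1) and (H2). There are $a\ge1$ and $c,\gamma>0$ such that, from every $x\in X$ with error $\sigma=s$, some input sequence gives
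\[
\sqrt{\ell_i}\le a+(s-ci)_+\quad(i\ge0),\qquad \sum_{i\ge0}\ell_i\le\gamma(s^2+s^3).
\]
\end{lem}

\begin{proof}
Put $\gamma_1=\gamma_0(1+b_0^2)$, $n_1=\lceil4\gamma_1\rceil$ and $c=1/(2n_1)$. If $\|\xi\|>1$, apply the input that is optimal for the auxiliary state $(\xi/\|\xi\|,z)$. Its auxiliary cost is at most $\gamma_1$, so the auxiliary position error has norm at most $1/2$ at some step $i\le n_1$. The true and auxiliary position errors differ by the constant $\xi-\xi/\|\xi\|$. Hence $\|\xi_i\|\le\|\xi\|-1/2$.

Repeat such rounds while $\|\xi\|>1$, and then apply the optimal input, which costs at most $\gamma_1$. There are at most $2s$ rounds, and during them $\|\xi_i\|\le s-ci+\frac12+n_1b_0$. The first claim follows with $a=\max\{1,\sqrt{\gamma_1},\frac12+(n_1+1)b_0\}$. If there is at least one round, then $s>1$ and the total cost is at most $2sn_1(a+s)^2+\gamma_1$. Otherwise it is at most $\gamma_0s^2$. So $\gamma=2n_1(a+1)^2+\gamma_1$ suffices.
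\end{proof}

Every trajectory satisfies $\sigma_i\ge(\sigma_0-bi)_+$. Together with Lemma~\ref{lem:backup}, this gives
\begin{equation}\label{eq:Vbounds}
\max\{\sigma^2,\sigma^3/(3b)\}\le V\le\gamma(\sigma^2+\sigma^3).
\end{equation}
In particular, the usual inequality $V_N(x^+)\le V_N(x)-\alpha\ell$ of \cite{GruneRantzer} cannot hold on all of $X$ with $\alpha>0$. It would imply $V\le V_N/\alpha$, whereas $V_N$ grows only quadratically. We prove instead a decrease that is linear in $\sigma$ at large distances. Define
\[
B_n(s)=\min\Big\{\gamma(s^2+s^3),\ \sum_{i=0}^{n-1}\big(a+(s-ci)_+\big)^2\Big\},
\]
and consider the following conditions on the selected plans.
\begin{enumerate}
\item[(S1)] $\sum_{i=j}^{N-1}\ell_i\le B_{N-j}(\sigma_j)$ for $j=0,\dots,N-1$.
\item[(S2)] After the first step, the plan costs no more than the previous plan, shifted and extended by $\bar u$.
\end{enumerate}
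Minimizers of \eqref{eq:std} satisfy both, by Lemma~\ref{lem:backup} and the principle of optimality.

\begin{lem}\label{lem:end}
Assume (H1) and (H2), and let
\begin{gather*}
\kappa=\max\big\{12aL\sqrt{\gamma(1+12a)},\ b(1+12a/c)\big\},\qquad \kappa_1=2\kappa+\kappa^2,\qquad s_*=\max\{12a,8\kappa_1\},\\
N_0=\max\big\{1+s_*/c,\ 2\gamma(1+\kappa_1)(1+s_*)\big\}.
\end{gather*}
If $N\ge N_0$, every plan that satisfies (S1) has
\begin{equation}\label{eq:end}
\sigma_N^2\le\sigma_0^2-\tfrac18\,\sigma_0\min\{\sigma_0,\ c(N-1)\}.
\end{equation}
\end{lem}

\begin{proof}
Write $\mu_n(s)=\min\{s,c(n-1)\}$. We have $(a+(s-ci)_+)^2\le(s+a)^2-s\min\{s,ci\}$. By concavity, the mean of $\min\{s,ci\}$ over $0\le i<n$ is at least $\mu_n(s)/2$. If $\mu_n(s)\ge12a$, then $2as+a^2\le s\mu_n(s)/4$. Hence
\begin{equation}\label{eq:Bn}
B_n(s)/n\le s^2-s\mu_n(s)/4\qquad\text{whenever }\mu_n(s)\ge12a .
\end{equation}

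We first show that the plan ends near its smallest error. Let $m=\min_{i<N}\sigma_i$ be attained at $i=N-n$. By (S1), $nm^2\le B_n(m)$ and $\ell_{N-1}\le B_n(m)$. If $m\ge12a$, then \eqref{eq:Bn} forces $c(n-1)<12a$, so $\sigma_N\le m+b(1+12a/c)$. If $m<12a$, then $\sigma_N\le L\sqrt{\ell_{N-1}}\le L\sqrt{\gamma(1+12a)}\,m$. In both cases $\sigma_N\le m+\kappa\min\{1,m\}$, and therefore
\begin{equation}\label{eq:nearmin}
\sigma_N^2\le m^2+\kappa_1\min\{m,m^2\}.
\end{equation}

Now put $s=\sigma_0\ge m$. By (S1), $m^2\le B_N(s)/N$. If $s\ge s_*$, then $\mu_N(s)\ge s_*$, and \eqref{eq:Bn} and \eqref{eq:nearmin} give
\[
\sigma_N^2\le s^2-s\mu_N(s)/4+\kappa_1s\le s^2-s\mu_N(s)/8 .
\]
If $s<s_*$, then $\sigma_N^2\le(1+\kappa_1)\gamma(1+s_*)s^2/N\le s^2/2$.
\end{proof}

\begin{thm}\label{thm:stab}
Assume (H1) and (H2), and let $N\ge N_0$. Then standard MPC makes \eqref{eq:abs} UGAS and ULES on $X$. The same holds for any choice of plans that satisfies (S1) and (S2).
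\end{thm}

\begin{proof}
Let $Y_k^2$ be the cost of the plan selected at time $k$, and let $\sigma$ and $\ell$ be the current error and stage cost. By (S1),
\[
\sigma^2\le\ell\le Y_k^2\le\max\{2\gamma,N(1+a)^2\}\,\sigma^2 .
\]
The shifted plan costs $Y_k^2-\ell+\sigma_N^2$. Since $c(N-1)\ge1$, (S2) and \eqref{eq:end} give $Y_{k+1}^2\le Y_k^2-\frac18\min\{\sigma^2,\sigma\}$. Hence, for some $\eta_N\in(0,1)$,
\begin{equation}\label{eq:Y}
Y_{k+1}\le Y_k-\eta_N\min\{Y_k,1\}.
\end{equation}
So $Y_k$ decreases at a constant rate until it is below one, and exponentially afterwards.
\end{proof}

\begin{rem}\label{rem:subopt}
If the inputs of Lemma~\ref{lem:backup} are available, (S1) and (S2) can be enforced without global optimization. Their construction works with any inputs that achieve the bound in (H2). Take the better of the shifted plan and the output of an arbitrary solver. For $j=0,\dots,N-1$ in turn, if (S1) fails at $j$, replace the tail from $j$ by the input of Lemma~\ref{lem:backup}. This leaves $x_0,\dots,x_j$ unchanged and lowers the cost of every tail that starts at or before $j$. After at most $N$ replacements, both conditions hold.
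\end{rem}

\section{Global Trajectory Tracking}\label{sec:track}

To apply Theorem~\ref{thm:stab} to the quadcopter, we need two steering properties.

\begin{lem}\label{lem:local}
Under Assumption~\ref{as:ref}, there are $\delta,h_1>0$ with the following property. If the distance $\delta_0$ from $(p,z)$ to $(\bar p,\bar z)$ at a time $t$ is at most $\delta$, then an admissible input with $\|u-\bar u\|_\infty\lesssim\delta_0$ brings the state onto the reference at time $t+1$. If $t$ is a sample time and $h\le h_1$, this input can be taken to be a ZOH input.
\end{lem}

\begin{lem}\label{lem:hover}
Under Assumption~\ref{as:act}, there are $t_h,\epsilon_h>0$ such that, within time $t_h$, admissible inputs steer
\begin{enumerate}
\item[(a)] every $z\in Z$ to $z_h$;
\item[(b)] $z_h$ to a state with any prescribed attitude and any prescribed angular velocity of norm at most $\epsilon_h$.
\end{enumerate}
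\end{lem}

\begin{proof}
Both lemmas are proved in Appendix~\ref{app:steer}.
\end{proof}

Lemma~\ref{lem:local} applies with the same constants to every translate of the reference in position. We can now solve Problem~\ref{pr:stab}.

\begin{thm}\label{thm:quad}
Under Assumptions~\ref{as:act} and~\ref{as:ref}, the following are equivalent.
\begin{enumerate}
\item[(a)] The reference is reachable from hover.
\item[(b)] Some admissible input gives $z(t)-\bar z(t)\to0$ from $z(0)=z_h$.
\item[(c)] For every $h>0$ with free inputs, for every sufficiently small $h>0$ with ZOH inputs, and for all weights in \eqref{eq:cost}, there is $N_0$ such that standard MPC with any $N\ge N_0$ makes the tracking error of \eqref{eq:dyn} UGAS and ULES on the whole state space.
\end{enumerate}
Moreover, (a) implies (H1) and (H2) for the sampling periods in (c).
\end{thm}

\begin{proof}
Clearly (c) implies (b). Lemma~\ref{lem:local}, applied to a translate of the reference, shows that (b) implies (a). Now assume (a).

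\emph{Step 1: (H1).} The sampled system has the form \eqref{eq:abs}. Since $Z$ and $\U$ are compact, $\varphi_k$, $\rho_k$ and $\rho_k'$ are uniformly bounded. On $X$, Gronwall's inequality gives
\begin{equation}\label{eq:inter}
\sigma(t)\le L\sqrt\ell\qquad\text{for all }t\in[t_k,t_{k+1}].
\end{equation}

\emph{Step 2: approaching the internal state of the reference.} Every $\bar z(t)$ with $t\ge t_*$ is reachable from hover. These points form a bounded set, so finitely many of them form a $\delta/2$-net of it. By Lemma~\ref{lem:hover}(a), and because the vehicle can wait at hover, there is $t_b\ge t_*$ such that every $z\in Z$ can be steered to every net point in any prescribed time of at least $t_b$. Put $n_b=\lceil t_b/h\rceil$. From any $z\in Z$ at any $t_k$, some admissible input $u$ therefore ends within $\delta/2$ of $\bar z(t_{k+n_b})$ at time $t_{k+n_b}$.

For ZOH inputs, let $h\le\min\{1,h_1\}$ be so small that
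\[
\mu:=\epsilon^{-1}\sup_{|t-t'|\le h}\|\bar u(t)-\bar u(t')\|\le1 .
\]
Write $\langle\cdot\rangle$ for the mean over each sampling interval, and replace $u$ by
\[
u_h=\bar u+(1-\mu)\langle u-\bar u\rangle=(1-\mu)\langle u\rangle+\mu\langle\bar u\rangle+(\bar u-\langle\bar u\rangle).
\]
This input is admissible, because $\U$ is convex, $\B(\langle\bar u\rangle,\epsilon)\subset\U$ and $\|\bar u-\langle\bar u\rangle\|\le\mu\epsilon$. The manoeuvre lasts at most $t_b+1$, so the primitive of $u_h-u$ is $O(h+\mu)$, with a constant independent of $h$. Since \eqref{eq:dyn} is input-affine, integration by parts and Gronwall's inequality show that the endpoint moves by $O(h+\mu)$. For small $h$ this is less than $\delta/2$, uniformly in $k$ and $z$.

\emph{Step 3: (H2).} If the state is within distance $\delta$ of the reference, Lemma~\ref{lem:local} and Gronwall's inequality give $V\lesssim\sigma^2$. Otherwise $\sigma\gtrsim1$, so it suffices to bound $V$ for $\|\xi\|\le1$. Step~2 and Lemma~\ref{lem:local} bring the state onto a translate of the reference in bounded time, and hence with a bounded offset. Each further use of Lemma~\ref{lem:local} reduces the offset by $\delta$ or removes it. The error is thus zero after a bounded time, at a bounded cost.

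\emph{Step 4: conclusion.} Theorem~\ref{thm:stab}, the bound $\ell\le Y_k^2$ and \eqref{eq:inter} give UGAS and ULES on $X$ in continuous time. States with small $\sigma$ belong to $X$. By \eqref{eq:diss}, solutions with bounded initial $\sigma$ enter $X$ in bounded time, with $\sigma$ bounded until then. This gives uniform stability, uniform boundedness and uniform attractivity on the whole state space, which is UGAS.
\end{proof}

Theorem~\ref{thm:quad} excludes no initial attitude. This is consistent with the obstruction in \cite{Bhat}, because the MPC law need not be continuous. The proof also covers the suboptimal plans of Remark~\ref{rem:subopt}, with arbitrary admissible inputs outside $X$.

\section{Performance Guarantee}\label{sec:perf}

\subsection{Averaged MPC with an approximate cost-to-go}

We return to the general system \eqref{eq:abs} and assume that, for some $\Gamma>0$,
\begin{equation}\label{eq:F}
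F\ge0,\qquad |F-V|\le\Gamma\sigma^2\quad\text{on }X\text{ for all }k.
\end{equation}
The constant $\Gamma$ need not be small, and $F$ need not be a control Lyapunov function.

By \eqref{eq:Vbounds}, there is $M\ge1$ such that any two states, at any two sample times, satisfy
\begin{equation}\label{eq:M}
V(x')\le V(x)\quad\Longrightarrow\quad\sigma(x')\le M\sigma(x).
\end{equation}
Put $E=F-V$ and $\alpha_i=\ell_i+V(x_{i+1})-V(x_i)$. By Bellman's equation $\alpha_i\ge0$, with equality along infinite-horizon optimal trajectories. From \eqref{eq:avg},
\begin{equation}\label{eq:rot}
\hat\J_n-\pi_nV(x_0)=\sum_{i=0}^{n-1}\big[\pi_{n-i}\alpha_i+(n-i)E_{i+1}\big].
\end{equation}
Let $W_n(x_0)$ be the minimum of \eqref{eq:rot}. Along an infinite-horizon optimal trajectory, $\sigma_i\le M\sigma_0$ and $\sum_i\sigma_i^2\le V(x_0)$. Hence
\begin{equation}\label{eq:W}
W_n\le\pi_n\Gamma M^2\sigma^2,\qquad W_n\le n\Gamma V .
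\end{equation}
The last $n$ terms of $\hat\J_N$ form $\hat\J_n$, so tails of minimizers are minimizers. For a minimizer of $\hat\J_N$ with $s=\max_{0\le i\le N}\sigma_i$, it follows from \eqref{eq:rot} and \eqref{eq:W} that
\begin{equation}\label{eq:G}
G_n:=\sum_{j=1}^n\pi_j\alpha_{N-j}\le\Gamma_1\pi_ns^2\quad(0\le n\le N),\qquad\Gamma_1=\Gamma(M^2+1).
\end{equation}

\begin{lem}\label{lem:overshoot}
Under (H1), (H2) and \eqref{eq:F}, every minimizer of $\hat\J_N$ satisfies $s\lesssim\sigma_0$.
\end{lem}

\begin{proof}
We have $\alpha_{N-j}=(G_j-G_{j-1})/\pi_j$ and $1-\pi_j/\pi_{j+1}=2/(j+2)$. Summation by parts and \eqref{eq:G} therefore bound the sum of any $m$ consecutive terms:
\begin{equation}\label{eq:window}
\sum_{j=n}^{n+m-1}\alpha_{N-j}\le\Gamma_1s^2\Big(1+\sum_{j=n}^{n+m-2}\frac2{j+2}\Big)\le\Gamma_1s^2(1+2\ln m).
\end{equation}
Fix an integer $m$ with $m>4M^2\Gamma_1(1+2\ln m)$. Let $j$ maximize $V(x_j)$ over $0\le j\le N$, so that $s\le M\sigma_j$. If $j\ge m$ and $\sigma_j\ge2bm$, then
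\[
\sum_{i=j-m}^{j-1}\alpha_i=\sum_{i=j-m}^{j-1}\ell_i+V(x_j)-V(x_{j-m})\ge\frac{m\sigma_j^2}4\ge\frac{ms^2}{4M^2},
\]
which contradicts \eqref{eq:window}. So $j<m$ or $\sigma_j<2bm$, and in both cases $s\le M(\sigma_0+2bm)$. This proves the lemma for $\sigma_0\ge1$.

For $\sigma_0<1$, we have $s\le s_1:=M(1+2bm)$. Let $\hat V_n$ be the cost of the last $n$ stages, with $\hat V_0=0$. By \eqref{eq:Vbounds} and \eqref{eq:W}, $\hat V_n\le\Gamma_2\pi_n\sigma_{N-n}^2$, where $\Gamma_2=\gamma(1+s_1)+\Gamma M^2>1$. Since $F\ge0$,
\[
\hat V_n-\hat V_{n-1}\ge\pi_n\ell_{N-n}\ge\hat V_n/\Gamma_2 .
\]
Thus $\pi_{N-i}\ell_i\le(1-1/\Gamma_2)^i\,\Gamma_2\pi_N\sigma_0^2$ for $i<N$. As $\pi_N/\pi_{N-i}\le(i+1)^2$, we obtain $\ell_i\lesssim\sigma_0^2$, and then $\sigma_{i+1}\le L\sqrt{\ell_i}\lesssim\sigma_0$.
\end{proof}

\begin{thm}\label{thm:avg}
Assume (H1), (H2) and \eqref{eq:F}. There are $c_1,N_1$ such that, for all $N\ge N_1$, averaged MPC makes \eqref{eq:abs} UGAS and ULES on $X$, and
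\[
\J_{\rm cl}(x)\le(1+c_1/N)\,V(x)\qquad\text{for all }k\text{ and all }x\in X .
\]
\end{thm}

\begin{proof}
Shift a minimizer at $x_0$ and append one step of an infinite-horizon optimal input. Then $\alpha_N=0$ and $\sigma_{N+1}\le Ms$. Using this plan at $x_1$ in \eqref{eq:rot} gives
\[
W_N(x_1)-W_N(x_0)\le-\pi_N\alpha_0-NE_1+\sum_{i=2}^{N+1}E_i+\sum_{j=1}^{N-1}(j+1)\alpha_{N-j}.
\]
The terms with $E$ add up to $O(Ns^2)$. For $N\ge2$, summation by parts and \eqref{eq:G} give
\[
\sum_{j=1}^{N-1}(j+1)\alpha_{N-j}=\sum_{j=1}^{N-1}\frac2j(G_j-G_{j-1})=\frac{2G_{N-1}}{N-1}+\sum_{j=1}^{N-2}\frac{G_j}{\pi_j}\le2N\Gamma_1s^2 .
\]
Let $U=V+W_N/\pi_N$, which is the minimum of $\hat\J_N/\pi_N$. Since $V(x_1)-V(x_0)=\alpha_0-\ell_0$, Lemma~\ref{lem:overshoot} yields a constant $c_2$ with
\begin{equation}\label{eq:U}
U(x_1)-U(x_0)\le-\ell_0+c_2\sigma_0^2/N\le-(1-c_2/N)\,\ell_0 .
\end{equation}
By $F\ge0$ and \eqref{eq:W}, we also have $\sigma_0^2\le\ell_0\le U(x_0)\le(1+2\Gamma/N)V(x_0)$. For $N\ge\max\{2,2c_2\}$, these inequalities and \eqref{eq:Vbounds} prove UGAS and ULES. Summing \eqref{eq:U} along the closed loop gives $\J_{\rm cl}\le(1-c_2/N)^{-1}(1+2\Gamma/N)V$.
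\end{proof}

\subsection{The cubic cost of the quadcopter}

It remains to find a function $F$ that satisfies \eqref{eq:F}.

\begin{assum}\label{as:perf}
The inputs are free, $D$ is constant and $\bar p$ is bounded. Assumption~\ref{as:act} holds with $r>\|A\|v_\infty$, and $\{T_{\max}\}\times\B(\tau_g,\|A\|v_\infty)\subset\U$.
\end{assum}

The last condition says that full thrust can be held in any attitude. The steady velocities of the vehicle, weighted by $P$ and measured per sampling period, form the ellipsoid
\[
K=hPD^{-1}\B(ge_3,T_{\max}).
\]
It contains the origin in its interior because $T_{\max}>g$. Define
\begin{equation}\label{eq:Phi}
\Phi(\xi)=\min\Big\{\int_0^\infty\|y(t)\|^2\,\dd t\ :\ y(0)=\xi,\ \dot y(t)\in K\Big\}.
\end{equation}
This is a convex problem in $\R^3$ that involves neither the attitude dynamics nor the reference. The function $\Phi$ is convex, and rescaling space and time shows that $\Phi(s\xi)=s^3\Phi(\xi)$ for $s\ge0$. It is therefore determined by its values on the unit sphere.

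\begin{lem}\label{lem:Phi}
Let Assumptions~\ref{as:act}--\ref{as:perf} hold, and let the reference be reachable from hover. Then $|V(x)-\Phi(\xi)|\lesssim\sigma^2$ on $X$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:Phi}.
\end{proof}

The next theorem shows that averaged MPC solves Problem~\ref{pr:perf}, and that lengthening the horizon of standard MPC does not.

\begin{thm}\label{thm:perf}
Let Assumptions~\ref{as:act}--\ref{as:perf} hold, and let the reference be reachable from hover. There are $c_1,\varepsilon_0>0$ such that the following hold for all sufficiently large $N$, with both MPC problems solved exactly.
\begin{enumerate}
\item[(a)] Averaged MPC with $F(x)=\Phi(\xi)$ makes the tracking error of \eqref{eq:dyn} UGAS and ULES on the whole state space. Moreover, $\J_{\rm cl}(x)\le(1+c_1/N)V(x)$ for all $k$ and all $x\in X$.
\item[(b)] Standard MPC has $\J_{\rm cl}(x)\ge(1+\varepsilon_0)V(x)>0$ for some $x\in X$.
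\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:quad} gives (H1) and (H2), and Lemma~\ref{lem:Phi} gives \eqref{eq:F}. Part (a) follows from Theorem~\ref{thm:avg} and Step~4 of the proof of Theorem~\ref{thm:quad}, with $U$ in place of $Y_k^2$. Part (b) is proved in Appendix~\ref{app:gap}.
\end{proof}

The reason for (b) is that, far from the reference, standard MPC reduces $\|\xi\|$ nearly as fast as possible at each instant. Gravity shifts $K$ away from the origin, and then this greedy path is not the cheapest one.

\section{Case Studies}\label{sec:cases}

\subsection{Individual rotor limits}

Let $A=0$, $\tau_g=0$ and $\U=\Lambda[0,f_{\max}]^4$. The allocation matrix $\Lambda$ is invertible and maps equal mass-normalized rotor thrusts $(f,f,f,f)$ to $(T,\tau)=(4f,0)$. Suppose that $T_{\max}=4f_{\max}>g$. Then Assumption~\ref{as:act} and the conditions on $\U$ in Assumption~\ref{as:perf} hold.

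Consider any reference that starts at hover and whose rotor thrusts are uniformly continuous and stay in a compact subinterval of $(0,f_{\max})$. For constant $D$, Theorem~\ref{thm:quad} applies without further conditions, however small the margin. Theorem~\ref{thm:perf} also applies if the inputs are free and $\bar p$ is bounded. For $D(R)=RD_0R^\top$, Theorem~\ref{thm:quad} applies if $\inf_t(\bar T-L_D\|\bar v\|)>0$.

\subsection{The model used for the cascade designs}

Consider the model of \cite{Izadi}, with constant $D\succ0$, arbitrary $A$, thrust in $[0,T_{\max}]$ with $T_{\max}>g$, and unconstrained torque. We require $C+C^\top\succ0$, which holds in both case studies of \cite{Izadi}. Let the reference be feasible in the sense of that paper, so that $\bar T$ stays in a compact subinterval of $(0,T_{\max})$. Let $\bar u$ be bounded and uniformly continuous.

Take $\U=[0,T_{\max}]\times\B(\tau_g,r)$. For large $r$, Assumptions~\ref{as:act} and~\ref{as:ref} and the conditions on $\U$ in Assumption~\ref{as:perf} hold. To check reachability, start at hover with $T=\bar T$, bring $(R,\omega)$ onto $(\bar R,\bar\omega)$ in unit time, and then apply $\tau=\bar\tau+A\bar R^\top(v-\bar v)$. This torque has a bound independent of $r$, and $v-\bar v\to0$. So condition (b) of Theorem~\ref{thm:quad} holds for large $r$. Standard MPC therefore tracks every such reference globally, using the full thrust range and bounded torque.

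\section{Conclusion}\label{sec:concl}

For quadcopters with drag that satisfy our actuator and reference assumptions, quadratic MPC on the full model tracks globally at one fixed horizon. It needs no cascade, no inner approximation of the actuator set and no terminal ingredient. Under Assumption~\ref{as:perf}, spreading the cubic cost $\Phi$ over the horizon also gives a factor $1+O(1/N)$ from optimality at every distance, which the quadratic scheme does not achieve.

The optimization problems are nonconvex, and our horizon bounds are conservative. We make no claim about computation times, where the convex cascades keep an advantage. Open questions include state constraints, vehicles without drag, and a version of Theorem~\ref{thm:perf} for ZOH inputs or attitude-dependent drag.

\appendix

\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:hover}}\label{app:steer}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
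Let $\mathcal S$ be the closure in $C([0,1])$ of the segments $(\bar z,\bar u)(t+\cdot)$, $t\ge0$. It is compact by the Arzel\`a--Ascoli theorem. Its elements solve the internal dynamics and satisfy $\bar T-L_D\|\bar v\|\ge\epsilon$. With $R=\bar Re^{S(\theta)}$, the linearization along an element of $\mathcal S$ is
\begin{align*}
\delta\dot p&=\delta v, & \delta\dot v&=-D(\bar R)\delta v+\Xi\theta-\bar Re_3\,\delta T,\\
\dot\theta&=-S(\bar\omega)\theta+\delta\omega, & J\delta\dot\omega&=\delta\tau+(\text{terms linear in }\delta v,\theta,\delta\omega),
\end{align*}
where $\Xi\theta=-\bar T\bar R(\theta\times e_3)-D'(\bar R,\theta)\bar v$.

Let $(\lambda_p,\lambda_v,\lambda_\theta,\lambda_\omega)$ be an adjoint solution that annihilates the input directions on $[0,1]$. Then $\lambda_\omega\equiv0$ and $\lambda_v\perp\bar Re_3$. The equation for $\lambda_\omega$ gives $\lambda_\theta\equiv0$, and the equation for $\lambda_\theta$ then gives $\Xi^\top\lambda_v\equiv0$. At each time choose $\theta\perp e_3$ with $\bar R(\theta\times e_3)=\lambda_v$. Then $\|\theta\|=\|\lambda_v\|$, and
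\[
0=\lambda_v^\top\Xi\theta\le-(\bar T-L_D\|\bar v\|)\|\lambda_v\|^2 .
\]
So $\lambda_v\equiv0$, and its equation gives $\lambda_p\equiv0$. The controllability Gramian is therefore positive definite. By continuity and compactness, it is so uniformly on $\mathcal S$.

For $y\in\R^{12}$, let $w_y$ be the minimum-energy input that steers the linearization from $0$ to $y$. It is linear in $y$, and its supremum norm and its Lipschitz constant in time are $O(\|y\|)$. For ZOH inputs, sample and hold $w_y$, and set it to zero on an incomplete last interval. This changes the linearized endpoint by $O(h\|y\|)$.

Apply $u=\bar u+w_y$ to \eqref{eq:dyn}, and view the final error as a function of the initial error and of $y$. This function vanishes at the origin. For small $h$, its derivative in $y$ at the origin is within $1/2$ of the identity. Its first and second derivatives are bounded near the origin, uniformly in $t$ and $h$. The implicit function theorem thus gives a uniform $\delta$ and a solution with $\|y\|\lesssim\delta_0$. After reducing $\delta$, we have $\|u-\bar u\|_\infty\le\epsilon$, so $u$ is admissible.
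\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hover}]
Choose $v_1>2g/d$ with $r_0:=r-\|A\|v_1>0$. By \eqref{eq:diss}, the input $(g,\tau_g)$ gives $\|v\|\le v_1$ in bounded time, and this bound persists while $T=g$. From then on, $T=g$ and $\tau=\tau_g+AR^\top v+\tau'$ are admissible whenever $\|\tau'\|\le r_0$. They give
\begin{equation}\label{eq:rotdyn}
J\dot\omega=S(J\omega)\omega-C\omega+\tau'.
\end{equation}

Let $\|\omega_0\|,\|\omega_1\|\le1$, and write $R_0^\top R_1=e^{S(\theta)}$ with $\|\theta\|\le\pi$. The curve
\[
R(s)=R_0\,e^{s(1-s)^2S(\omega_0)}\,e^{(3s^2-2s^3)S(\theta)}\,e^{s^2(s-1)S(\omega_1)},\qquad 0\le s\le1,
\]
joins $(R_0,\omega_0)$ to $(R_1,\omega_1)$ with uniformly bounded derivatives. Traversed with $s=\epsilon_ht$, it requires $\tau'=O(\epsilon_h)$ in \eqref{eq:rotdyn}. For small $\epsilon_h$, any two rotational states with angular velocities of norm at most $\epsilon_h$ can therefore be joined in time $1/\epsilon_h$. This proves (b).

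For (a), apply $\tau'=0$ until $\|\omega\|\le\epsilon_h$, which takes bounded time because $C+C^\top\succ0$. Then move to $(R,\omega)=(I,0)$ and stay there, so that $\dot v=-D(I)v$. By Assumption~\ref{as:act}, hovering is itself a reference that satisfies Assumption~\ref{as:ref}. Once $v$ is small, Lemma~\ref{lem:local} for this reference completes the manoeuvre.
\end{proof}

\section{Proof of Lemma~\ref{lem:Phi}}\label{app:Phi}

In this appendix and the next we measure time in sampling periods, so $h=1$. The vector $q=P(p+D^{-1}v)$ satisfies
\begin{equation}\label{eq:q}
\dot q=PD^{-1}(ge_3-TRe_3)\in K,\qquad \|q-\xi\|\lesssim1\ \text{ on }X .
\end{equation}
Since $K$ lies between two balls centered at the origin, $\Phi(y)\asymp\|y\|^3$. Convexity and homogeneity give $|\Phi(y)-\Phi(y')|\lesssim(\|y\|+\|y'\|)^2\|y-y'\|$. For bounded $\sigma$, the lemma follows from \eqref{eq:Vbounds}. We may therefore assume that the initial error $\sigma_0\asymp\|\xi_0\|$ is large.

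\emph{Lower bound.} Follow an infinite-horizon optimal trajectory until the first step $n$ with $\sigma_n<1$. By \eqref{eq:M}, $\sigma_i\le M\sigma_0$. By \eqref{eq:Vbounds}, $V(x_i)-V(x_{i+1})\ge\sigma_i^2\gtrsim V(x_i)^{2/3}$ for $i<n$. So $V^{1/3}$ drops by at least a fixed amount in each step, and $n\lesssim\sigma_0$. By \eqref{eq:q} and \eqref{eq:Phi},
\[
\Phi(q_0)\le\int_0^n\|q\|^2\dd t+\Phi(q_n)\le\sum_{i<n}\big(\sigma_i+O(1)\big)^2+O(1)\le V(x_0)+O(\sigma_0^2).
\]
Hence $V(x_0)\ge\Phi(\xi_0)-O(\sigma_0^2)$.

\emph{The optimal path in \eqref{eq:Phi}.} A minimizer $y$ from $\xi_0$ exists, by the Arzel\`a--Ascoli theorem and the convexity of $K$. Along it $\frac{\dd}{\dd t}\Phi(y)=-\|y\|^2$, so $-\frac{\dd}{\dd t}\Phi(y)^{1/3}\asymp1$ while $y\ne0$. Thus $y$ reaches the origin at a time $t_f\asymp\sigma_0$, and $\|y(t)\|\asymp t_f-t$. Put
\[
H(\lambda)=\max_{w\in K}(-\lambda^\top w)\asymp\|\lambda\| .
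\]
The maximum principle with free final time gives a nonzero pair $(\lambda_0,\lambda(\cdot))$ with $\lambda_0\ge0$, $\dot\lambda=-2\lambda_0y$ and $-\lambda^\top\dot y=H(\lambda)=\lambda_0\|y\|^2$. If $\lambda_0=0$, then $\lambda=0$. So we may take $\lambda_0=1$, and
\[
\dot y=PD^{-1}(ge_3-T_{\max}\nu),\qquad \nu=\frac{D^{-1}P\lambda}{\|D^{-1}P\lambda\|}.
\]
Since $\|\lambda\|\asymp(t_f-t)^2$, $\|\dot\lambda\|\lesssim t_f-t$ and $\|\ddot\lambda\|\lesssim1$, we obtain
\begin{equation}\label{eq:nu}
\|\dot\nu\|\lesssim(t_f-t)^{-1},\qquad\|\ddot\nu\|\lesssim(t_f-t)^{-2}.
\end{equation}

\emph{Upper bound.} Define an attitude by $\dot R=S(\nu\times\dot\nu)R$, with $R(0)e_3=\nu(0)$. Then $Re_3=\nu$, $\omega=R^\top(\nu\times\dot\nu)$ and $\dot\omega=R^\top(\nu\times\ddot\nu)$. For large $\sigma_0$, \eqref{eq:nu} gives $\|\omega(0)\|\le\epsilon_h$. By Lemma~\ref{lem:hover}, the vehicle can pass through hover and reach $(R(0),\omega(0))$ after a bounded integer number of steps. This costs $O(\sigma_0^2)$. We reset the clock at that moment. Then $\|q(0)-y(0)\|\lesssim1$, and $\|v\|\le v_\infty$ holds from hover onwards by \eqref{eq:diss}.

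Let $\tau'$ be the torque that this attitude motion requires in \eqref{eq:rotdyn}, and let $r_1=r-\|A\|v_\infty>0$. By \eqref{eq:nu}, there is a constant $t_1\ge1$ such that $\|\tau'\|\le\mu r_1$ on $[0,t_f-t_1]$, where $\mu(t)=t_1/(t_f-t)\le1$. On this interval apply
\[
u=(1-\mu)\big(T_{\max},\ \tau_g+AR^\top v\big)+\mu\big(g,\ \tau_g+AR^\top v+\tau'/\mu\big).
\]
This input is admissible by Assumption~\ref{as:perf} and convexity. It produces the required attitude with thrust $T_{\max}-O(\mu)$. By \eqref{eq:q},
\[
\|q(t)-y(t)\|\lesssim\chi(t):=1+\ln\frac{t_f}{t_f-t}.
\]
Let $n=\lfloor t_f-t_1\rfloor$. For $i<n$ and $t\in[i,i+1]$, we have $\sqrt{\ell_i}\le\|y(t)\|+O(\chi(t))$. Also, $\int_0^{t_f}(t_f-t)\chi\,\dd t\lesssim t_f^2$ and $\int_0^{t_f}\chi^2\dd t\lesssim t_f$. Therefore
\[
\sum_{i<n}\ell_i\le\Phi(\xi_0)+O(t_f^2).
\]
Finally, $\sigma_n\lesssim1+\ln t_f$, so $V(x_n)=O(t_f^2)$ by \eqref{eq:Vbounds}. Adding the three contributions gives $V(x_0)\le\Phi(\xi_0)+O(\sigma_0^2)$. \qed

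\section{Proof of Theorem~\ref{thm:perf}(b)}\label{app:gap}

For $w\in K$, put $\Delta(\lambda,w)=H(\lambda)+\lambda^\top w\ge0$.

\emph{Step 1: a direction in which greedy motion is not optimal.} Dynamic programming in \eqref{eq:Phi} gives $H(\nabla\Phi(y))=\|y\|^2$ wherever $\Phi$ is differentiable. Suppose that $\nabla\Phi(y)$ were parallel to $y$ at all such points. Being locally Lipschitz, $\Phi$ would then be rotation invariant, and hence a multiple of $\|y\|^3$. So $H$ would be constant on the unit sphere, and $K$ would be a ball centered at the origin. But the center of $K$ is $gPD^{-1}e_3\ne0$.

There is therefore a unit vector $\theta$ such that $\lambda=\nabla\Phi(\theta)$ exists, is not parallel to $\theta$, and satisfies $H(\lambda)=1$. An ellipsoid has only one normal direction at each boundary point, so $\Delta(\theta,\cdot)$ and $\Delta(\lambda,\cdot)$ have no common zero in $K$. By compactness, there is $c_0>0$ with
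\begin{equation}\label{eq:c0}
\Delta(\theta,w)+\Delta(\lambda,w)\ge c_0\qquad(w\in K).
\end{equation}

\emph{Step 2: distant plans are nearly greedy.} Let $\|q_0\|\ge N^2$. For any plan, put
\[
\zeta_i=\frac{iH(q_0)+q_0^\top(q_i-q_0)}{\|q_0\|}.
\]
By \eqref{eq:q}, $\zeta_0=0$ and $0\le\zeta_{i+1}-\zeta_i\le c_3$ for a constant $c_3$. Expanding $\|q_i\|^2$ shows that $\sigma_i^2$ for $i\le N$, and $\ell_i$ for $i<N$, are equal to
\[
\|q_0\|^2-2iH(q_0)+2\|q_0\|\zeta_i+O(\|q_0\|).
\]
By Lemma~\ref{lem:hover} and Assumption~\ref{as:perf}, the vehicle can align $Re_3$ with $D^{-1}Pq_0$ in bounded time and then hold full thrust. This plan has $\zeta_i\lesssim1$. Hence every minimizer of \eqref{eq:std} has $\sum_{i<N}\zeta_i\lesssim N$. Since $\zeta_{N-j}\ge\zeta_N/2$ for $j\le\zeta_N/(2c_3)$, it follows that $\zeta_N\lesssim\sqrt N$. The shifted plan gives $V_N(x_1)-V_N(x_0)\le\sigma_N^2-\ell_0$, so
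\begin{equation}\label{eq:greedy}
\begin{aligned}
V_N(x_0)&=N\|q_0\|^2+O(N^2\|q_0\|),\\
V_N(x_1)-V_N(x_0)&\le-2NH(q_0)+O(\sqrt N\|q_0\|).
\end{aligned}
\end{equation}

\emph{Step 3: the closed loop.} Subscripts now refer to the closed loop, started with $z=z_h$ and $q_0=s\theta$. Let $n=\lceil\eta s\rceil$, where $\eta>0$ is small. The constants below do not depend on $\eta$. For large $s$ and $i\le n$, we have $\|q_i-q_0\|\lesssim\eta s$ and $\|q_i\|\ge s/2\ge N^2$.

Put $w=(q_n-q_0)/n\in K$, so that $\|q_n\|^2-s^2\ge2ns\,\theta^\top w$. Sum the inequality in \eqref{eq:greedy} over $n$ steps, use the first line of \eqref{eq:greedy} at both ends, and divide by $2Nns$. This gives
\[
\Delta(\theta,w)\lesssim\eta+N^{-1/2}+N/n .
\]
For small $\eta$, large $N$ and then large $s$, \eqref{eq:c0} therefore yields $1+\lambda^\top w=\Delta(\lambda,w)\ge c_0/2$. By convexity, $\Phi(q_n)\ge s^3\Phi(\theta)+ns^2\lambda^\top w$. Lemma~\ref{lem:Phi} now gives
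\[
\J_{\rm cl}(x_0)\ge\sum_{i<n}\ell_i+V(x_n)\ge s^3\Phi(\theta)+ns^2\big(c_0/2-O(\eta)\big)-O(s^2),
\]
whereas $V(x_0)=s^3\Phi(\theta)+O(s^2)$. Fix $\eta$, independently of $N$, so small that the bracket is at least $c_0/4$. For each large $N$ and all sufficiently large $s$, the claim follows with $\varepsilon_0=\eta c_0/(8\Phi(\theta))$. \qed

\end{document}
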